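# Impairment Multiplies the Price of Corruption in Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the impaired bandit model of Agrawal and Tulabandhula, an arm pays only if it has been played often enough in the last $N$ rounds. Impairment adds a term to the regret, and so does adversarial corruption of the rewards. We prove that the two guarantees cannot be combined additively, because warming up an arm tells the adversary when to spend its budget.

With $K$ arms, thresholds at most $d$ and a known corruption budget $C$, the minimax regret is $\tilde\Theta(\sqrt{KT}+Kd+C\lceil Kd/N\rceil)$, capped at $T$. Corruption is thus multiplied by the number of buckets needed to hold the arms. We also determine the rate when only the expected threshold is bounded, and it can be polynomially larger. For an unknown budget, we find the exact analogue of the Lai–Robbins constant for robust algorithms. It depends on the impairment only through the probability that an arm pays without any warm-up. If this probability is zero, no algorithm has regret $o(T)+O(C)$.

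## 1 Introduction

In a multi-armed bandit (MAB) problem, a learner repeatedly chooses one of $K$ arms and tries to earn nearly as much as the best arm would. Two complications arise when the arms are advertisements. An ad may have no effect until it has been repeated, and some of the recorded clicks may be fraudulent.

Agrawal and Tulabandhula (2018) model the first complication as *impairment*: a reward accrues only if the number of recent plays of the arm reaches a random threshold. They introduce *bucketing*, which rotates among as many arms as can be kept warm together. They present impairment and the corruption model of Lykouris et al. (2018) as two ways of transforming rewards, and they remark that techniques for the latter do not carry over. It is natural to hope that their algorithms can be improved to tolerate corruption at the usual additive price.

We show how far such an improvement can go. Robust algorithms rely on surprise: an adversary who cannot tell when a neglected arm will be tried must corrupt many rounds to spoil one sample. Impairment takes the surprise away. The learner must either announce a trial by warming up the arm, or try it cold and risk earning nothing. Our lower bounds quantify both options, and our algorithms match them.

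### 1.1 Our Results and Techniques

Let $\beta=Kd/N$. A bucket holds about $N/d$ arms, so about $\lceil\beta\rceil$ buckets are needed. Table 1 summarizes Theorem 3.1, which treats a known budget $C$.

| Setting | Minimax regret |
|---|---|
| Impairment only | $\sqrt{KT}+Kd$ |
| Corruption only | $\sqrt{KT}+C$ |
| Both, thresholds at most $d$ | $\sqrt{KT}+Kd+C+\beta C$ |
| Both, expected thresholds at most $d$ | $\sqrt{KT}+Kd+C+\min\{KC,\sqrt{\beta CT}\}$ |

*Table 1: Results summary, up to a logarithmic factor. All entries are capped at $T$.*

The window length therefore has a polynomial effect on regret, as does the difference between a bounded support and a bounded mean. Neither effect appears at this scale without corruption.

Theorem 4.1 treats an unknown budget. Let $p_i$ be the probability that arm $i$ pays when played cold, and let $\kappa_i$ be the usual information number of a suboptimal arm $i$. Among robust algorithms, the optimal coefficient of $\log T$ on uncorrupted instances is exactly

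$$
c^*=\sum_{i\ne *}\frac{\Delta_i}{\kappa_i}+\mu^*\sum_{i\ne *}\frac{1-p_i}{p_i\,\kappa_i}. \tag{1}
$$

The first sum is the classical constant. For Bernoulli arms with means near $1/2$, it has order $\sum_i 1/\Delta_i$, while the second has order $\sum_i1/\Delta_i^2$ for fixed $p_i\in(0,1)$. We attain (1) with an additive $O(C)$ term under corruption, without knowing $C$, $T$ or the threshold laws.

The lower bounds use an adversary that disguises one arm only while it is warm. For a known budget, the matching algorithm interleaves scheduled and random plays within buckets. For an unknown budget, it bets against each challenger of the current leading arm, and tries that challenger with probability inversely proportional to the stake.

### 1.2 Related work

Agrawal and Tulabandhula (2020) extend impairment to wear-out effects. Malik et al. (2023) obtain nearly tight regret $\tilde O(\sqrt{KT}+KN)$ in a broader model of repeated exposure. Neither work allows corruption.

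Without impairment, Gupta et al. (2019) and Zimmert and Seldin (2021) make the cost of an unknown budget additive, and the latter reduce it to $O(C)$. Ito et al. (2022) come within about a factor of two of the best variance-dependent constant. A recent preprint (arXiv:2612.50118) retains the exact constant for Gaussian arms under $o(\log T)$ corruption. Our contribution concerns $p_i<1$, where the classical constant is unattainable.

If the adversary sees the current action, the price of corruption rises to $KC$, and additive guarantees for an unknown budget fail (Liu and Shroff, 2019; Bogunovic et al., 2021; Wang et al., 2024). We borrow the idea of disguising a rarely played arm from these works, but our adversary sees only past actions. Randomized phased elimination was used against corruption by Liu et al. (2024). Amir et al. (2022) find a $1/\Delta^2$ dependence for switching costs with adversarially drifting means. In (1), it is forced by just $\log^2T$ corruption.

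Our second algorithm draws on mixtures of bettors (Cover, 1991), sleeping experts (Freund et al., 1997), sampling by empirical divergence (Honda and Takemura, 2011), and multiplicative updates without importance weights (Zimmert and Marinov, 2024).

## 2 Problem Definition

There are $K\ge2$ arms, a horizon $T\ge K$ and a known window length $N\ge1$. Arm $j$ has rewards $R_{t,j}\sim\xi_j$ in $[0,1]$ with mean $\mu_j$. Its thresholds $d_{t,j}\in\{0,\dots,N\}$ have distribution function $F_j$. All these variables are independent. Write $\mu^*=\max_j\mu_j$ and $\Delta_j=\mu^*-\mu_j$, and let $*$ denote a best arm.

Let $H_{t,j}$ count the plays of arm $j$ in rounds $t-N,\dots,t-1$. Round $t$ proceeds as follows.

1. The adversary sees the previous rounds and the vector $R_t$, and chooses $\tilde R_t\in[0,1]^K$.
2. The learner chooses an arm $J_t$, using its past observations and fresh private randomness.
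3. The thresholds are drawn. The learner observes $A_t=\mathbb I[H_{t,J_t}+1\ge d_{t,J_t}]$ and $A_t\tilde R_{t,J_t}$.

The accrual rule is that of Agrawal and Tulabandhula (2018), and the adversary is that of Lykouris et al. (2018). The adversary has *budget* $C\in\{0,1,\dots\}$ if $\sum_t\|\tilde R_t-R_t\|_\infty\le C$ almost surely. A run without corruption is *clean*. A play of $j$ is *cold* if $H_{t,j}=0$, in which case it accrues with probability $p_j=F_j(1)$.

The regret is

$$
\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T(\mu^*-\mu_{J_t}A_t)=\sum_j\mathbb E\rho_j,
\qquad
\rho_j=\sum_{t\le T:\,J_t=j}\big(\mu^*-\mu_jF_j(H_{t,j}+1)\big).
$$

Charging the benchmark for its own warm-up would change this by at most $\mathbb E d_{t,*}$. If $n_j$ is the number of plays of $j$, then $\rho_j\ge\Delta_jn_j$. Logarithms are natural unless a base is shown.

## 3 Corruption with Known Budget

Here the learner knows $C$, $T$ and an integer $d\le N$. In the *support class* all thresholds are at most $d$. In the *mean class* all expected thresholds are at most $d$.

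Algorithm 1 eliminates arms in phases and plays one bucket at a time. Half of the plays in a bucket follow a fixed schedule, which keeps its arms warm. The other half are random, and only these are used for estimation.

> **Algorithm 1: Randomized-Buckets**
>
> Initially all arms are active. For phases $m=1,2,\dots$:
>
> 1. Set $\epsilon_m=2^{-m}$. Set $k_m=d$ for the support class and $k_m=\min\{N,2^md\}$ for the mean class.
> 2. Partition the active arms into as few buckets as possible, each of size at most $\max\{1,\lfloor N/(2k_m)\rfloor\}$.
> 3. Take the buckets in turn. For a bucket of size $s$, run
> $$n=\big\lceil 15\epsilon_m^{-2}\log T+\epsilon_m^{-1}(d+C/s)\big\rceil$$
> sweeps. A sweep plays each arm of the bucket once in a fixed order. It then has $s$ *sampling rounds*, each playing an independent uniformly random arm of the bucket.
> 4. Let $\overline X_{m,j}$ be the total reward accrued by $j$ in the sampling rounds of this phase, divided by the value of $n$ for its bucket.
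> 5. Eliminate $j$ if $\overline X_{m,j}<\max_{j'}\overline X_{m,j'}-6\epsilon_m$.

### 3.1 Analysis

Define

$$
\begin{aligned}
\Phi_{\rm supp}&=\min\big\{T,\ \sqrt{KT}+Kd+C+\beta C\big\},\\
\Phi_{\rm mean}&=\min\big\{T,\ \sqrt{KT}+Kd+C+\min\{KC,\sqrt{\beta CT}\}\big\}.
\end{aligned}
$$

**Theorem 3.1.** The following bounds hold with universal constants. Worst cases range over the instances in the class and the adversaries with budget $C$.

(a) For the support class with $2\le d\le N$, Algorithm 1 has worst-case regret $O(\Phi_{\rm supp}\log T)$. Every algorithm has worst-case regret $\Omega(\Phi_{\rm supp})$.

(b) For the mean class with $3\le d\le N$, Algorithm 1 has worst-case regret $O(\Phi_{\rm mean}\log T)$. Every algorithm has worst-case regret $\Omega(\Phi_{\rm mean}/\log N)$.

We use the inequality of Freedman (1975). If martingale differences satisfy $|D_t|\le b$ and their conditional variances sum to at most $v$, then

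$$
\mathbb P\Big(\Big|\sum_t D_t\Big|\ge x\Big)\le2\exp\Big(-\frac{x^2/2}{v+bx/3}\Big).
$$

For the analysis, let the algorithm continue past round $T$ with no further corruption.

**Lemma 3.1.** Let $j$ be active in phase $m$. A play of $j$ in sweep $w$ fails to accrue with conditional probability at most $1-F_j(w)+\epsilon_m$. Moreover, given the history when its bucket starts, $|\overline X_{m,j}-\mu_j|\le3\epsilon_m$ with probability at least $1-2T^{-3}$.

*Proof.* Write $k=k_m$, $\epsilon=\epsilon_m$ and $h=\min\{w,k\}-1$. We claim that $H_{t,j}\ge h$ throughout sweep $w$. If $s=1$, the preceding $h\le N$ rounds all played $j$. If $s\ge2$, then $2sk\le N$, and the preceding $2sh$ rounds contain $h$ scheduled plays of $j$, since these have period $2s$.

Also $1-F_j(k)\le\epsilon$, either because no threshold exceeds $k$ or by Markov's inequality. This proves the first statement.

For each of the $sn$ sampling rounds, put $f_t=F_j(H_{t,j}+1)$ and

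$$
D_t=\Big(\mathbb I[J_t=j]A_t\tilde R_{t,j}-\frac{f_t}s\tilde R_{t,j}\Big)+\frac{f_t}s(R_{t,j}-\mu_j).
$$

The first term is centered given the past, $R_t$ and $\tilde R_t$. The second is centered given the past. Thus $D_t$ is a martingale difference with $|D_t|\le2$ and conditional variance at most $2/s$. Freedman's inequality gives

$$
\mathbb P\Big(\Big|\sum_t D_t\Big|\ge n\epsilon\Big)\le2e^{-n\epsilon^2/5}\le2T^{-3}.
$$

Finally,

$$
n(\overline X_{m,j}-\mu_j)=\sum_tD_t-\frac{\mu_j}s\sum_t(1-f_t)+\frac1s\sum_tf_t(\tilde R_{t,j}-R_{t,j}).
$$

Since $\sum_{w\ge1}(1-F_j(w))\le d$, the last two terms together have absolute value at most $d+n\epsilon+C/s\le2n\epsilon$. ∎

**Proof of the upper bounds in Theorem 3.1.** Phase $m$ lasts more than $4^m$ rounds, so at most $L=\lceil\log_4T\rceil$ phases begin by round $T$. With probability at least $1-2/T$, all estimates in these phases satisfy Lemma 3.1. On this event the best arm survives, and every arm active in phase $m$ has gap at most $24\epsilon_m$.

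A play of $j$ in sweep $w$ of phase $m$ contributes at most $\Delta_j+\epsilon_m+1-F_j(w)$ to $\rho_j$. Each arm is played twice per sweep in expectation, so the terms $1-F_j(w)$ contribute at most $2Kd$ per phase. If $T_m$ is the number of rounds of phase $m$ within the horizon, then

$$
\mathrm{Reg}_T\le2+2KdL+25\,\mathbb E\sum_{m\le L}\epsilon_mT_m.
$$

Phase $m$ has at most $B_m=\min\{K,1+4Kk_m/N\}$ buckets. Summing their lengths $2sn$ and using $T_m\le T$ gives

$$
\epsilon_mT_m=O\Big(\min\Big\{\epsilon_mT,\frac{K\log T}{\epsilon_m}\Big\}+Kd+\min\{\epsilon_mT,CB_m\}\Big).
$$

For every $x\ge0$ we have $\sum_m\min\{\epsilon_mT,x/\epsilon_m\}\le4\sqrt{Tx}$. The first two terms therefore sum to $O(\sqrt{KT\log T}+KdL)$.

In the support class, $CB_m\le C+4\beta C$. In the mean class, $CB_m\le\min\{KC,\ C+4\beta C/\epsilon_m\}$, so the third term sums to at most $\min\{KCL,\ CL+8\sqrt{\beta CT}\}$. Together with $\mathrm{Reg}_T\le T$, this proves both bounds. ∎

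### 3.2 Lower Bounds

Fix an algorithm, and let $r$ be its worst-case regret over the class under consideration. In the *base instance* with gap $\Delta\in(0,1/2]$, arm 1 has constant reward $1/2$ and all other arms have constant reward $1/2-\Delta$. The thresholds follow a law in the class and always exceed an integer $h\ge1$.

Call round $t$ *exposed* for arm $i$ if $H_{t,i}\ge h$, and let $E_i$ count these rounds. Arm $i$ can accrue only in exposed rounds.

**Lemma 3.2.** If $r\le\Delta T/8$, then for some arm $i\ne1$ and some sequence of $T$ plays in the base instance,

$$
\rho_i\le4r/K\qquad\text{and}\qquad 2\Delta E_i>C.
$$

*Proof.* In a clean run on the base instance, some arm $i\ne1$ has $\mathbb E\rho_i\le r/(K-1)$. The event $G=\{\rho_i\le2r/(K-1)\}$ has probability at least $1/2$, and it implies $\rho_i\le4r/K$. Suppose that $2\Delta E_i\le C$ throughout $G$.

Raise the reward of arm $i$ to $1/2+\Delta$. Let the adversary lower it to $1/2-\Delta$ in every exposed round, for as long as the budget permits. Couple this run with the clean run by using the same thresholds and learner randomness.

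On $G$, the two runs have identical plays and observations, and $n_i\le2r/\Delta\le T/4$. In the new instance every play of another arm costs at least $\Delta$. Its regret is therefore at least $\frac12\cdot\frac34\Delta T>r$, a contradiction. ∎

**Proof of the lower bounds in Theorem 3.1.** It suffices to prove each term separately, capped at $T$. The mean class contains the support class, so Cases (a) and (b) apply to both.

**Case (a)** *The terms $\sqrt{KT}$ and $C$.* Take all thresholds to be zero. The bound $r=\Omega(\sqrt{KT})$ for Bernoulli arms is classical (Auer et al., 2002).

Next let either arm 1 or arm 2 have reward one, with all other rewards zero. The adversary reports only zeros in the first $C$ rounds. The learner behaves identically in both instances during these rounds, so $r\ge\min\{C,T\}/2$.

**Case (b)** *The terms $Kd$ and $\beta C$.* Assume $r\le T/16$. Take all thresholds equal to $d$, and apply Lemma 3.2 with $h=d-1$ and $\Delta=1/2$. We obtain a sequence of plays with $n_i\le8r/K$ and $E_i>C$.

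Some round is exposed, so $n_i\ge d-1$. Each play is counted in at most $N$ windows, so

$$
(d-1)C<(d-1)E_i\le\sum_tH_{t,i}\le Nn_i.
$$

As $d-1\ge d/2$, it follows that $r\ge\max\{Kd,\beta C\}/16$.

**Case (c)** *The term $\min\{KC,\sqrt{\beta CT}\}$ for the mean class.* We choose a threshold law for which every frequency of play wastes many rewards per window. Put $h=\lfloor(d-1)/2\rfloor\ge d/4$ and $a=h/\log N$, and let

$$
\mathbb P(d_{t,j}>k)=\begin{cases}1,&0\le k\le h,\\ a/k,&h<k<N,\\ 0,&k\ge N.\end{cases}
$$

This is a valid law because $a\le h<N$. Its mean is at most $h+1+a\log N\le d$. Assume $r\le T/32$, set $\Delta=8r/T\le1/4$, and take the arm and sequence given by Lemma 3.2.

Cut time into blocks of $N$ rounds. Let $x_u$ count the plays of $i$ in block $u$, with $x_0=0$. Call block $u$ *heavy* if $x_u\ge h/2$. Call it *fresh* if it is heavy and $x_{u-1}\le2x_u$, and let $f$ be the number of fresh blocks.

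Every exposed round lies in a heavy block or in the block after one. A heavy block that is not fresh follows a heavy block with more than twice as many plays. Since heavy blocks have between $1$ and $N$ plays, stepping back at most $\log_2N$ times reaches a fresh block. Hence

$$
E_i\le2Nf\log_2(2N). \tag{2}
$$

Consider a fresh block with $x$ plays of $i$. Each of them has $H_{t,i}+1\le3x$. Since $\mu_i\ge1/4$, each contributes at least $\Delta+\frac14\mathbb P(d_{t,i}>3x)$ to $\rho_i$. Note that $3x>h$. If $3x<N$, the block contributes at least $a/12$. Otherwise it contributes at least $\Delta N/3$. Therefore

$$
\rho_i\ge\frac f{12}\min\{a,\Delta N\}. \tag{3}
$$

Combining (2), (3) and Lemma 3.2 gives

$$
C<192\log_2(2N)\,\frac rK\max\Big\{1,\frac{8rN}{aT}\Big\}.
$$

Since $a\ge d/(4\log N)$, we conclude that $r=\Omega\big(\min\{KC,\sqrt{\beta CT}\}/\log N\big)$. ∎

The term $Kd$ is present even when $C=0$, in line with Malik et al. (2023). The sublinear dependence on the expected threshold stated by Agrawal and Tulabandhula (2018) therefore cannot hold in general. We do not use their regret bounds.

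### 3.3 Learning without Randomized Buckets

Repeat Case (b) for a deterministic algorithm, now calling a round exposed when $J_t=i$. The adversary can predict these rounds, so the proof of Lemma 3.2 still applies. Since $E_i=n_i$, we obtain $r=\Omega(\min\{T,KC\})$ for every $N$.

The same bound holds for any algorithm that discards the first observation after each switch, as one would when playing long runs and ignoring the warm-up. In this case, call a round exposed when $J_{t-1}=i$. Relative to both kinds of algorithm, randomized buckets reduce the corruption term by a factor of order $\min\{K,N/d\}$, up to a logarithm.

## 4 Corruption with Unknown Budget

Fix $K$, $N$ and the threshold laws. In this section an *instance* is any collection of reward laws on $[0,1]$ with a unique best arm and $\mu^*<1$. For $i\ne*$, define

$$
\kappa_i=\inf\{\mathrm{KL}(\xi_i,\xi'):\ \xi'\text{ is a law on }[0,1]\text{ with mean greater than }\mu^*\}.
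$$

This number is positive and finite, and $\sum_{i\ne*}\Delta_i/\kappa_i$ is the classical optimal constant (Lai and Robbins, 1985; Burnetas and Katehakis, 1996). We use the dual formula of Honda and Takemura (2010), also proved by Garivier et al. (2022):

$$
\kappa_i=\max_{0\le\theta\le1/(1-\mu^*)}\mathbb E_{X\sim\xi_i}\log\big(1+\theta(\mu^*-X)\big). \tag{4}
$$

Call an algorithm *robust* if, on every instance and for every $a>0$, its worst-case regret over adversaries with budget at most $\log^2T$ is $o(T^a)$.

Algorithm 2 plays a *leader* and occasionally makes a cold *probe* of another arm. For each other arm, a pool of bettors wagers that the probe will yield less than the leader's recent average. A large stake makes a corrupted probe more damaging, but it makes the probe proportionally rarer. One unit of corruption at a probe therefore moves the pool's expected capital by at most one.

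> **Algorithm 2: Bet-and-Probe**
>
> Let $\theta_1,\theta_2,\dots$ enumerate the positive rationals. For each ordered pair of distinct arms $(\ell,i)$, give bettor $k$ the capital $v_k^{\ell,i}=2^{-k}$. Arm 1 is the first leader. Repeat the following *frame* of $N+1$ rounds, where $\ell$ is the leader and this is the $s$th frame that $\ell$ has led.
>
> 1. Play $\ell$ for $N$ rounds. The last of these plays always accrues. Call its observed reward $\tilde Y^\ell_s$, and let $y$ be the average of $\tilde Y^\ell_\sigma$ over $s/2<\sigma\le s$.
> 2. Bettor $k$ is *awake* if $k\le s$ and $\theta_k(1-y)\le1-1/k$. For $i\ne\ell$, compute the stake $Z_i=\sum_{k\text{ awake}}\theta_kv_k^{\ell,i}$.
> 3. In the last round, play arm $i\ne\ell$ with probability $q_i=1/(K\max\{1,Z_i\})$. Play $\ell$ with the remaining probability.
> 4. If an arm $i\ne\ell$ was played and accrued a reward $x$, multiply $v_k^{\ell,i}$ by $1+\theta_k(y-x)$ for every awake $k$.
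> 5. If some stake in step 2 was below one, call the frame *contested* and pass the lead to the next arm in cyclic order.

Capitals are never reset, and only finitely many change in any frame. The multiplier of an awake bettor lies in $[1/k,1+\theta_k]$ for every $x\in[0,1]$, so all capitals stay positive.

### 4.1 Analysis

**Theorem 4.1.** Let $c^*=\sum_{i\ne*}(\mu^*-p_i\mu_i)/(p_i\kappa_i)$, which is the constant in (1).

(a) Suppose that all $p_j>0$. On clean runs of every instance, every robust algorithm satisfies
$$\liminf_{T\to\infty}\frac{\mathrm{Reg}_T}{\log T}\ge c^*.$$

(b) Suppose that all $p_j>0$. For every instance and $\varepsilon>0$ there is $M<\infty$ such that, for all $T$, all $C$ and all adversaries with budget $C$, Algorithm 2 satisfies
$$\mathrm{Reg}_T\le(1+\varepsilon)c^*\log T+M(1+C).$$
In particular, it is robust and attains the bound in (a).

(c) If some $p_j=0$, no algorithm guarantees regret $o(T)+O(C)$ for all budgets simultaneously, even with instance-dependent constants.

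Parts (a) and (c) hold even if the algorithm knows $T$ and the threshold laws.

We prove (b) first. Implied constants in this subsection may depend on $K$, $N$, the reward and threshold laws, and $\varepsilon$. They do not depend on $T$, $C$ or the adversary.

**Notation.** We count only frames completed by round $T$. In a frame with last round $t$, let $\mathcal F$ be the history before that round, and put $\gamma=\mathbb E[\|\tilde R_t-R_t\|_\infty\mid\mathcal F]$. The expected sum of $\gamma$ over frames is at most $C$. A superscript $+$ denotes a value after the frame.

Every probe is cold. Given $\mathcal F$, arm $i$ is thus probed and accrues with probability $p_iq_i$, independently of $(R_t,\tilde R_t)$. When this happens, the total capital $V=\sum_kv_k^{\ell,i}$ changes by exactly $Z_i(y-x)$. Hence, in a frame led by $\ell$,

$$
\mathbb E[V^+-V\mid\mathcal F]\le\frac{p_i}K\min\{1,Z_i\}\,(y-\mu_i+\gamma). \tag{5}
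$$

Initially $V=1$, and $V$ does not change while other arms lead.

**Lemma 4.1.** For any arm $\ell$ and $\eta>0$, the expected number of frames led by $\ell$ with $|y-\mu_\ell|>\eta$ is at most $4C/\eta+8/\eta^2$.

*Proof.* The uncorrupted rewards underlying $\tilde Y_1^\ell,\tilde Y_2^\ell,\dots$ are i.i.d. with law $\xi_\ell$, because each of their rounds is selected before its reward is drawn. Extend this sequence by independent draws if it is finite.

Let $y_s$ be the value of $y$ in the $s$th frame led by $\ell$, and let $\bar y_s$ be the corresponding uncorrupted average. Sample $\sigma$ enters the averages with $\sigma\le s<2\sigma$, each time with weight at most $2/\sigma$. Thus $\sum_s|y_s-\bar y_s|\le2C$, and at most $4C/\eta$ of these terms exceed $\eta/2$. By Hoeffding's inequality,

$$
\sum_{s\ge1}\mathbb P(|\bar y_s-\mu_\ell|>\eta/2)\le\sum_{s\ge1}2e^{-s\eta^2/4}\le8/\eta^2.\qquad∎
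$$

**Lemma 4.2.** Each arm $\ell\ne*$ leads $O(1+C)$ uncontested frames in expectation.

*Proof.* Call a frame led by $\ell$ *good* if $|y-\mu_\ell|\le\Delta_\ell/2$, and *bad* otherwise. Apply (5) to the pair $(\ell,*)$. The quantity $\min\{1,Z_*\}(y-\mu^*)$ is at most one in every frame. It is nonpositive in good frames, and at most $-\Delta_\ell/2$ in good uncontested frames. Summing (5) and using $V\ge0$ gives

$$
\frac{\Delta_\ell}2\,\mathbb E[\#\text{good uncontested frames}]\le\frac K{p_*}+C+\mathbb E[\#\text{bad frames}].
$$

Lemma 4.1 bounds the expected number of bad frames by $O(1+C)$. ∎

**Lemma 4.3.** Fix $i\ne*$ and consider the frames led by $*$.

(i) The expected number of probes of $i$ is at most $(1+\varepsilon)\log T/(p_i\kappa_i)+O(1+C)$.

(ii) The expected number of frames with $Z_i<1$ is $O(1+C)$.

*Proof.* Put $g=\kappa_i/(1+\varepsilon)$. The objective in (4) is concave and vanishes at zero, so it exceeds $g$ at some interior point $\theta$. Every neighborhood of $\theta$ contains $\theta_k$ for infinitely many $k$. By continuity, we can therefore fix $k$ and $\eta>0$ such that $|y-\mu^*|\le\eta$ implies

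$$
\theta_k(1-y)\le1-1/k\qquad\text{and}\qquad\mathbb E_{X\sim\xi_i}\log\big(1+\theta_k(y-X)\big)\ge g.
$$

Call a frame led by $*$ *regular* if $|y-\mu^*|\le\eta$ and $s\ge k$. Bettor $k$ is awake in regular frames. By Lemma 4.1, the expected number of irregular frames is $O(1+C)$.

Let $u=\log v_k^{*,i}$. In any frame, $|u^+-u|\le b:=\log\max\{k,1+\theta_k\}$. When bettor $k$ is awake, the logarithm of its multiplier is $k\theta_k$-Lipschitz in $x$. In a regular frame this gives

$$
\mathbb E[u^+-u\mid\mathcal F]\ge p_iq_i(g-k\theta_k\gamma). \tag{6}
$$

The right side of (5) is at most one, and there are at most $T/2$ frames. So the final values satisfy $\mathbb Eu\le\log\mathbb EV\le\log T$. Summing (6), and charging $b$ for each irregular frame, yields

$$
p_ig\,\mathbb E\sum_{\text{regular}}q_i\le\log T+O(1+C).
$$

Each irregular frame has at most one probe, so (i) follows.

For (ii), choose $\alpha\in(0,1]$ with $\alpha e^{\alpha b}b^2\le g$, and define

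$$
\phi(u)=\log(1+e^{-\alpha u}),\qquad\psi(u)=-\phi'(u)=\frac{\alpha}{1+e^{\alpha u}}.
$$

Then $\phi\ge0$, the function $\psi$ is decreasing with values in $(0,1)$, and $\phi''\le\alpha\psi$. Also $\psi(u+w)\le e^{\alpha|w|}\psi(u)$. For $|w|\le b$, Taylor's theorem gives

$$
\phi(u+w)-\phi(u)\le\psi(u)(-w+g/2).
$$

Apply this on the event that $u$ is updated, which has conditional probability $p_iq_i$ in a regular frame. By (6),

$$
\mathbb E[\phi(u^+)-\phi(u)\mid\mathcal F]\le p_iq_i\psi(u)(-g/2+k\theta_k\gamma).
$$

An irregular frame raises $\phi$ by at most $b$. Summing over frames and using $\phi\ge0$, we obtain

$$
\mathbb E\sum_{\text{regular}}q_i\psi(u)=O(1+C).
$$

In a regular frame with $Z_i<1$, we have $q_i=1/K$ and $\theta_ke^u<1$. Each such frame adds at least the positive constant $\psi(-\log\theta_k)/K$ to this sum. This proves (ii). ∎

**Proof of Theorem 4.1(b).** Let $Q$ be the number of contested frames led by $*$. Lemma 4.3(ii) gives $\mathbb EQ=O(1+C)$. Because the lead moves cyclically, every other arm leads at most $Q+1$ contested frames, and $*$ acquires the lead at most $Q+1$ times.

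Together with Lemma 4.2, this shows that in expectation $O(1+C)$ frames either have a suboptimal leader or begin a period of leadership by $*$. Each costs at most $N+1$, as does the final incomplete frame.

Every remaining frame is led by $*$ and follows another frame led by $*$. Any $N+1$ consecutive rounds ending in such a frame contain at most one probe, and hence at least $N$ plays of $*$. All plays of $*$ in the frame therefore accrue. The only regret comes from probes, and a probe of $i$ costs $\mu^*-p_i\mu_i$. Lemma 4.3(i) completes the proof. ∎

### 4.2 Lower Bounds

We follow the change-of-measure method in the form given by Garivier et al. (2019). The additional step is that a small budget makes every play of an arm uninformative unless it is cold.

Fix an instance and an arm $i\ne*$. Form an alternative instance by replacing $\xi_i$ with a law $\xi'$ of mean $\mu^*+\delta$, where $\delta>0$ and $\mathrm{KL}(\xi_i,\xi')<\infty$. Such laws exist, since one can mix $\xi_i$ with the point mass at one. Their means are below one, so the alternative is a valid instance.

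Unprimed quantities refer to the clean original instance, and primed quantities to the corrupted alternative. Let $n_i^{\rm cold}$ count the cold plays of $i$, and let $\mathrm{kl}$ denote the Bernoulli divergence.

**Lemma 4.4.** Let $1\le B<T$ be an integer and $G=\{n_i\le B\}$. There is an adversary with budget $NB$ for the alternative such that

$$
\mathrm{kl}\big(\mathbb P(G),\mathbb P'(G)\big)\le p_i\,\mathrm{KL}(\xi_i,\xi')\,\mathbb En_i^{\rm cold}. \tag{7}
$$

In addition,

$$
\mathbb P(G)\ge1-\frac{\mathrm{Reg}_T}{\Delta_iB},\qquad\mathrm{Reg}'_T\ge\delta(T-B)\,\mathbb P'(G). \tag{8}
$$

*Proof.* Whenever $H_{t,i}\ge1$ and arm $i$ has been played at most $B$ times so far, the adversary replaces its reward with an independent draw from $\xi_i$. Each such round is among the $N$ rounds following one of the first $B$ plays of $i$. The total cost is at most $NB$.

Stop the learner's record after play $B+1$ of arm $i$, or after round $T$ if that comes first. The stopped record determines $G$. Until it stops, the conditional law of each observation is the same in both runs, except at cold plays of $i$.

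At a cold play, the accrual indicator has the same law in both runs, and the reward is revealed with probability $p_i$. The conditional divergence is thus $p_i\mathrm{KL}(\xi_i,\xi')$. The chain rule and the data processing inequality give (7).

The first part of (8) is Markov's inequality. The second holds because, in the alternative, every play of an arm other than $i$ costs at least $\delta$. ∎

**Proof of Theorem 4.1(a).** Assume that the lower limit is finite, and restrict $T$ to a subsequence attaining it. Take $B=\lfloor(\log^2T)/N\rfloor$. By (8), $\mathbb P(G)\to1$. By (8) and robustness, $\mathbb P'(G)\le T^{-1+o(1)}$. Since $\mathrm{kl}(x,z)\ge x\log(1/z)-\log2$, inequality (7) gives

$$
\liminf\frac{\mathbb En_i^{\rm cold}}{\log T}\ge\frac1{p_i\,\mathrm{KL}(\xi_i,\xi')}.
$$

Optimizing over $\xi'$ replaces the divergence by $\kappa_i$. Each cold play of $i$ contributes $\mu^*-p_i\mu_i$ to $\rho_i$, and all other contributions are nonnegative. Summing over $i\ne*$ proves the claim. ∎

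**Proof of Theorem 4.1(c).** Suppose that $p_i=0$ and that an algorithm has the stated guarantee. Choose an instance in which $i$ is suboptimal. Its clean regret is $o(T)$, so $B=1+\lceil2\,\mathrm{Reg}_T/\Delta_i\rceil$ is $o(T)$.

The right side of (7) vanishes, so $\mathbb P'(G)=\mathbb P(G)\ge1/2$. By (8), an adversary with budget $NB=o(T)$ causes regret at least $\delta(T-B)/2=\Omega(T)$ on the fixed alternative instance. This contradicts the guarantee. ∎

## 5 Examples

The following comparisons are computed from the theorems.

First take $d=3$, and let $K$, $N$ and $C$ have orders $T^{0.2}$, $T^{0.1}$ and $T^{0.7}$. Up to logarithms, the minimax regret is $T^{0.6}$ with impairment alone and $T^{0.7}$ with corruption alone. With both, it is $T^{0.8}$ if the thresholds are at most three, and $T^{0.9}$ if only their means are at most three.

Next take two Bernoulli arms with means $1/2$ and $1/2-\Delta$. Let each threshold be one with probability $0.99$ and two otherwise. Impairment alone leaves the Lai–Robbins constant unchanged. Indeed, Agrawal et al. (1988) attain that constant with $o(\log T)$ expected switches, and one can insert a warm-up after each switch. Requiring robustness without impairment also leaves it unchanged, by Theorem 4.1 with all $p_j=1$.

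Together, the two multiply the constant by exactly $1+1/(198\Delta)$. This factor exceeds $50$ at $\Delta=10^{-4}$ and is unbounded as $\Delta\to0$. The learner pays it even on runs where nothing is corrupted.

## 6 Conclusion

Additive guarantees for impaired bandits do not extend to corrupted rewards. With a known budget and bounded thresholds, the learner pays for the corruption once per bucket, and randomized bucketing is optimal up to a logarithmic factor. With an unknown budget, only cold plays provide evidence that the adversary cannot cheaply falsify, and their cost determines the optimal constant.

We have not removed the logarithmic gaps in Theorem 3.1, optimized the constant $M$ in Theorem 4.1, or treated tied best arms in that theorem. Our attacks also use prompt observation of the learner's plays. It would be interesting to determine how the rates change when the adversary observes them with a delay.
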